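\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\lastt}{\operatorname{last}}

\title{Sublogarithmic Updates for Exact Incremental BPE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An exact incremental tokenizer reports the last token of a growing text after each appended symbol. For byte-pair encoding (BPE), Verma and Ying achieve $O(\log t)$ time per symbol and $O(n\log t)$ for $n$ symbols, where $t$ is the maximum token length. They ask whether $o(\log t)$ is possible. We show that it is, at the price of tables that are polynomial rather than linear in the size of the dictionary. Our deterministic algorithm processes $n$ symbols in $O(n\log\log t)$ time. With $w$-bit words, every single update takes $O(1+\log t/\log w)$ time, which is always $O(\log t/\log\log t)$. Both bounds hold for every alphabet, including bytes. For large alphabets we prove a matching $\Omega(\log t/\log w)$ lower bound on the worst-case update, even with randomization and unlimited preprocessing. We also show that algorithms confined to the history reads of earlier work need $\Omega(\log t)$ time on three letters, however large their tables are.
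\end{abstract}

\section{Introduction}

Byte-pair encoding (BPE)~\cite{shb} turns a text into tokens by applying a ranked list of merge rules. Appending one symbol can change tokens that were already formed. However, deleting the last token of a tokenization always leaves a tokenization~\cite{bm}. It is therefore enough to record the last token of each prefix, and an \emph{exact incremental} tokenizer computes this token as each symbol arrives.

Jiang and Gong~\cite{jg} do so in $O(\log^2t)$ time per symbol, where $t$ is the maximum token length. They run a centroid search over the tokens that end the text, and test each centroid by reading the stored last token of an earlier prefix. Verma and Ying~\cite{vy} reweight the branch choices in this search and obtain $O(\log t)$, the best bound we know of. They leave open whether $o(\log t)$ can be reached.

We search for a different token: the one that covers an \emph{anchor}, a position a little way back from the end. This token determines the last token. The anchor stays fixed for a whole block of updates, and these updates all search the same set of at most $t$ candidates, which is known before the block begins. The set can be packed into words, so that one step does the work of $\log w$ halvings, where $w$ is the word size. The updates of a block can also share most of their work. Our contributions are:
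\begin{itemize}
\item one deterministic algorithm that takes $O(1+\log t/\log w)$ worst-case time per symbol and $O(n\log\log t)$ time for $n$ symbols (Theorem~\ref{thm:main});
\item a cell-probe lower bound that matches the worst-case time when the alphabet may be large and $w\ge\log^6t$ (Theorem~\ref{thm:lower});
\item a proof that $\Omega(\log t)$ history reads are necessary in the earlier framework, so larger tables alone cannot give the improvement (Proposition~\ref{prop:history}).
\end{itemize}
The gain costs memory. Below, $L$ is the total length of all tokens.
\begin{center}
\begin{tabular}{llll}
\toprule
& One symbol & $n$ symbols & Tables (words)\\
\midrule
Jiang and Gong~\cite{jg} & $O(\log^2t)$ & $O(n\log^2t)$ & $O(L)$ and a matcher\\
Verma and Ying~\cite{vy} & $O(\log t)$ & $O(n\log t)$ & $O(L)$ and a matcher\\
Theorem~\ref{thm:main} & $O(1+\log t/\log w)$ & $O(n\log\log t)$ & $L^5t^{O(1)}$\\
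\bottomrule
\end{tabular}
\end{center}

\paragraph{Related work.}
Streaming tokenizers emit tokens once later text can no longer change them~\cite{bm,mly,dy,nid}, which is a different interface. Dalirrooyfard and Ye~\cite{dy} handle the whole tokenization pipeline in this way and use Jiang and Gong's search as a subroutine. Nidh\"ogg~\cite{nid} also describes a finite automaton whose state determines the last token. Theorem~\ref{thm:lower} implies that such automata cannot have polynomial size in general.

\section{Background: exact incremental BPE}
\label{sec:background}

\paragraph{BPE and the last token.}
A dictionary consists of an alphabet and a ranked list of rules $(x,y)\to xy$. Its tokens are the letters and the products of the rules. Each rule in turn makes one left-to-right pass over the text. As in~\cite{jg,vy}, the dictionary is \emph{normalized}. This means that every token other than a letter has exactly one rule, the operands of a rule are letters or products of earlier rules, and every token's spelling tokenizes to that token. After reading $s[n]$, the algorithm must return $\lastt(s[1..n])$, the last token of the tokenization of $s[1..n]$. Logarithms are binary, and we assume $t\ge4$.

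\paragraph{Runs and events.}
The \emph{run} on a substring $s[a..b]$ is the process of tokenizing it alone. At the \emph{event} $(r,x)$, the pass of rule $r$ reaches the gap between positions $x$ and $x+1$. The gap is merged if it then separates two tokens that are the operands of $r$. Events happen in lexicographic order. A \emph{moment} is either the start or the instant after an event. Positions always refer to $s$, so the runs on all substrings share one clock.

\paragraph{Model and tools.}
We use a word RAM with multiplication. The word size $w$ is at least a sufficiently large constant times $\log L$, so that a word can address the tables. Write
\[
  \lambda=1+\log t/\log w .
\]
Since $L\ge t$, we have $\lambda=O(\log t/\log\log t)$. Three known facts are needed.
\begin{itemize}
\item[\textbf{F1}] \textbf{Cutting.} As long as a gap is unmerged, a run coincides with the separate runs on the two sides of the gap. This follows by induction on events, and is the reason for the truncation property of~\cite{bm}.
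\item[\textbf{F2}] \textbf{Integer sets.} The highest set bit of a word can be found in $O(1)$ time~\cite{fw}. A van Emde Boas tree stores a subset of $\{1,\dots,U\}$ in $O(U)$ words, with insertion, predecessor and successor in $O(\log\log U)$ worst-case time~\cite{veb}.
\item[\textbf{F3}] \textbf{Resetting.} With constant overhead in time and space, an array can be reset to a fixed initial content in $O(1)$ time~\cite[Ex.~2.12]{ahu}.
\end{itemize}

\section{Anchored search}
\label{sec:method}

The text on the left of a token and the text on its right can be checked separately.

\begin{lemma}[Two sides]
\label{lem:sides}
Let $a\le p\le q\le b$. At any moment, $[p,q]$ is a token of the run on $s[a..b]$ if and only if it is a token of both the run on $s[a..q]$ and the run on $s[p..b]$.
\end{lemma}
\begin{proof}
The forward direction is F1. Conversely, suppose that $[p,q]$ is a token of both shorter runs, and that the long run has by then merged one of the two gaps bounding $[p,q]$. Consider the first such merge. Just before it, the long run consists of the separate runs on $s[a..p-1]$, $s[p..q]$ and $s[q+1..b]$. If the merge is at the left gap, it therefore also happens in the run on $s[a..q]$. If it is at the right gap, it also happens in the run on $s[p..b]$. Both are impossible. So both gaps are unmerged, and by F1 all three runs agree on $[p,q]$ with the run on $s[p..q]$.
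\end{proof}

\paragraph{The cover tree.}
An \emph{occurrence} is an interval of $s$ that spells a token. An occurrence $J$ of length at least two can be formed at only one event $e(J)$, and only from two particular occurrences, its operands.

Fix a position $i$, the anchor. For each occurrence $I$ containing $i$, let $J_1,\dots,J_d$ be the occurrences that have $I$ as an operand, in the order of their events. These events are distinct, and they come after $e(I)$ if $I$ is not a letter. Create nodes $(I,0),\dots,(I,d)$, and give $(I,j-1)$ the two children $(J_j,0)$ and $(I,j)$. The node $(I,d)$ is a leaf, which we identify with $I$. Exactly one operand of each $J_j$ contains $i$, so this defines a binary tree rooted at $([i,i],0)$. We call it the \emph{cover tree}. It has at most $t(t+1)/2<t^2$ leaves. A node counts as its own ancestor.

The moment of $(I,j)$ is the instant after $e(J_j)$ if $j\ge1$, the instant after $e(I)$ if $j=0$, and the start for the root. A node $(I,j)$ \emph{holds} in a substring if $I$ is a token of the run on that substring at the node's moment.

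\begin{lemma}[One path]
\label{lem:path}
In any substring containing $i$, the nodes that hold form a path from the root to a leaf. That leaf is the token covering $i$ at the end of the run.
\end{lemma}
\begin{proof}
The root holds. A token $I$ can disappear only by becoming some $J_j$ at the event $e(J_j)$. So if $(I,j-1)$ holds, then $I$ is still a token just before $e(J_j)$, and exactly one child holds. Conversely, if either child holds, then $I$ was a token from its formation until just before $e(J_j)$, so the parent holds. If $(I,d)$ holds, no later event can remove $I$.
\end{proof}

For $n\ge i$, let $\rho(n)$ be the leaf that holds in $s[1..n]$. Call a node with interval $[p,q]$ \emph{admissible at $n$} if it holds in $s[p..n]$. Admissibility ignores everything to the left of the interval.

For example, take the rules $(\mathtt a,\mathtt b)$, $(\mathtt b,\mathtt c)$, $(\mathtt c,\mathtt d)$ in this order, the text \texttt{abcd}, and the anchor \texttt c. The leaves are \texttt{bc}, \texttt{cd} and \texttt c. Both \texttt{bc} and \texttt{cd} are admissible at $4$. The text on the left decides between them, and $\rho(4)=\mathtt{cd}$.

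\begin{lemma}[Admissible nodes]
\label{lem:adm}
\textup{(a)} The leaf $\rho(n)$ is admissible at $n$, and so is every ancestor of a node admissible at $n$.
\textup{(b)} For any $j\ge i$, an ancestor of $\rho(j)$ is admissible at $n$ if and only if it is an ancestor of $\rho(n)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:sides}, a node that holds in any $s[a..n]$ is admissible at $n$. By Lemma~\ref{lem:path}, its ancestors hold in the same substring. This gives (a) and the ``if'' part of (b). An ancestor of $\rho(j)$ with interval $[p,q]$ holds in $s[1..j]$, and hence in $s[1..q]$. If it also holds in $s[p..n]$, then it holds in $s[1..n]$ by Lemma~\ref{lem:sides}, and so it is an ancestor of $\rho(n)$.
\end{proof}

\paragraph{Blocks and candidates.}
A \emph{factor} is a substring of a token. The factors, including the empty one, form a trie with $\Phi\le Lt+1$ nodes. Cut the text greedily into blocks $B_1,B_2,\dots$, extending the current block for as long as it remains a factor. A transition table for the trie does this in $O(1)$ time per symbol. Let $c_h$ be the first position of $B_h$, and let $B_0$ be empty. A complete block followed by the next symbol is not a factor, so
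\begin{equation}
\label{eq:block}
\text{no occurrence contains both $c_h$ and $c_{h+1}$.}
\end{equation}
We use each $c_h$ as an anchor and write $\rho_h$ for its function $\rho$. By~\eqref{eq:block}, every occurrence containing $c_h$ lies inside $B_{h-1}B_h$. These two blocks therefore determine its cover tree. Its \emph{candidates} are the leaves
\[
  Z_h=\{\rho_h(j): j\text{ is a position of }B_{h+1}\}.
\]

\begin{lemma}[One admissible candidate]
\label{lem:cand}
If $n$ is a position of $B_{h+2}$, then $\rho_h(n)$ is the unique leaf of $Z_h$ that is admissible at $n$.
\end{lemma}
\begin{proof}
In the tokenization of $s[1..n]$, the token covering $c_{h+1}$ ends at a position $j$ of $B_{h+1}$, by~\eqref{eq:block}. Cutting after $j$ gives $\rho_h(n)=\rho_h(j)\in Z_h$. Lemma~\ref{lem:adm} gives the rest.
\end{proof}

\paragraph{An update.}
Let $n$ lie in $B_{h+2}$, and let $u$ be the part of this block read so far. The \emph{context} is $(B_{h-1},B_h,B_{h+1},u)$. It is a tuple of four trie nodes, and it determines which nodes of the cover tree are admissible at $n$. Any polynomial-time function of the context and $O(\log t)$ further bits, with one-word values, can be tabulated in $\Phi^4t^{O(1)}$ words. An update has three steps.
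\begin{enumerate}
\item \emph{Query.} Find the admissible leaf $[p,q]=\rho_h(n)$ in $Z_h$.
\item \emph{Lookup.} By F1, the tokenization of $s[1..n]$ ends with that of $s[p..n]$, a string that lies inside the context. A table indexed by the context and the leaf thus gives both $\lastt(s[1..n])$ and $\rho_{h+1}(n)$.
\item \emph{Insertion.} Add $\rho_{h+1}(n)$ to $Z_{h+1}$. The cover tree of $c_{h+1}$ is already fixed, because $B_h$ and $B_{h+1}$ are complete.
\end{enumerate}
During $B_1$ and $B_2$ the whole text consists of at most two factors, so direct lookups give the output and the members of $Z_1$. Only two candidate sets are in use at any time, and F3 recycles their memory.

We give two ways to answer queries. From now on $Z=Z_h$ and $\rho=\rho_h(n)$, and admissibility is at $n$.

\begin{lemma}[Mask search]
\label{lem:mask}
With tables of $\Phi^4t^{O(1)}$ words, $Z$ can be stored in $t^{O(1)}$ words so that a query takes $O(\lambda)$ time and an insertion takes $O(\min\{\lambda,\log\log t\})$ time, both in the worst case.
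\end{lemma}
\begin{proof}
We assign binary codes to the leaves recursively, starting with the set of all leaves. Given a set $X$ with $|X|\ge2$, descend from the root, always into a child with at least half of the current node's members of $X$. Stop at the first node $\nu$ with at most $2|X|/3$ members below it. It has more than $|X|/3$. Append $1$ to the codes of the members below $\nu$ and $0$ to the others, and recurse on both parts. The codes are prefix-free and have $O(\log t)$ bits. Pad them with zeros to a common length, and read them as $O(\lambda)$ \emph{digits} of $\min\{\lfloor\log w\rfloor,\lceil\log t\rceil\}$ bits each. A set of digits fits in one word as a bit mask.

Suppose that we know a prefix $\pi$ of the code of $\rho$, consisting of whole digits. Let $M_Z(\pi)$ be the set of digits that follow $\pi$ in codes of candidates. Let $M_A(\pi)$ be the same set for admissible leaves. We claim that the next digit of $\rho$ is
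\[
  \max\bigl(M_Z(\pi)\cap M_A(\pi)\bigr).
\]
That digit lies in both sets by Lemma~\ref{lem:cand}. Suppose that a candidate $z$ and an admissible leaf $z'$ both continue $\pi$ with the same larger digit. At the first bit where they differ from $\rho$, both have $1$ and $\rho$ has $0$. A $1$ is never padding, so all three leaves were in the same set $X$ when this bit was assigned. The node $\nu$ that split $X$ is an ancestor of $z$ and $z'$ but not of $\rho$. As an ancestor of $z'$, it is admissible by Lemma~\ref{lem:adm}(a). As an admissible ancestor of $z$, it is an ancestor of $\rho$ by Lemma~\ref{lem:adm}(b). This is a contradiction.

The mask $M_A(\pi)$ is tabulated by context and $\pi$. Appendix~\ref{app:masks} maintains $Z$ within the stated insertion time, so that each successive mask $M_Z(\pi)$ is available in $O(1)$ time. By F2, each digit then costs $O(1)$.
\end{proof}

\begin{lemma}[Scheduled search]
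\label{lem:sched}
Suppose that $Z$ is stored in a van Emde Boas tree under the left-to-right order of leaves. With tables of $\Phi^5t^{O(1)}$ words, the queries of the block can be answered online so that the first $f$ of them take $O((|Z|+f)\log\log t)$ time in total.
\end{lemma}
\begin{proof}
\emph{Comparisons.} Give a leaf $z$ the sign $0$ if it is admissible. Otherwise let $\nu$ be its highest inadmissible ancestor, which is not the root. Give $z$ the sign $-1$ if $\nu$ is a left child and $+1$ if it is a right child. Signs depend only on the context and are tabulated. For an inadmissible $z\in Z$, Lemma~\ref{lem:adm}(b) shows that $\rho$ lies below the sibling of $\nu$. Hence a candidate has sign $-1$, $0$ or $+1$ according as it is left of, equal to or right of $\rho$.

\emph{Groups.} List $Z$ in order and cut it into \emph{groups} of $\kappa=\lceil\log\Phi\rceil$ consecutive leaves. Cut each group into \emph{packets} of $\kappa'=\lceil\kappa/(2\log t)\rceil$ leaves. Last groups and packets may be shorter. Write each packet as an integer in base $t^2$, using the digit $0$ as a blank. All this takes $O(|Z|\log\log t)$ time.

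A packet's integer is less than $t^{2\kappa'}\le2\Phi t^2$. So a table of $\Phi^5t^{O(1)}$ words can map a context and a packet to an admissible leaf in the packet, if there is one. A group has $O(\log t)$ packets. Once we know the group containing $\rho$, a binary search on the signs of the packets' last leaves and one lookup find $\rho$ in $O(\log\log t)$ time.

\emph{Claims.} It remains to find the group. Keep the three complete blocks of the context fixed. A group \emph{claims} a trie node $u'$ if, with $u'$ in place of $u$, its first leaf has sign at most $0$ and its last leaf has sign at least $0$. Every descendant $u'$ of $u$, including $u$, is the partial block of some continuation of the text. That continuation has the same complete blocks and the same $Z$. So exactly one group claims $u'$, namely the group containing the answer for that continuation.

For each internal trie node, fix a \emph{heavy} child with a largest subtree, and call its other children \emph{light}. The \emph{forecast} of $u$ is the path that starts at $u$ and follows heavy children to a trie leaf. For every context and pair of leaves, we tabulate the first node on the forecast that a group with these two end leaves would claim, if any. To \emph{schedule} a group from $u$, look up this node $u'$ and, if it exists, write the group's index into cell $|u'|$ of an array. A query at $u$ proceeds as follows.
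\begin{enumerate}
\item If $|u|=1$ or $u$ is a light child, schedule every group from $u$.
\item Read the group in cell $|u|$ and find $\rho$ in it.
\item If $u$ has a heavy child, schedule this one group from that child.
\end{enumerate}
Before step 2, every group with a claim on the forecast of $u$ is recorded in the cell of its first claim. Step 1 establishes this invariant, since different groups claim different nodes. When the text follows the heavy child, only the group that claimed $u$ has a new first claim, and step 3 records it. So step 2 always reads the group that claims $u$.

\emph{Cost.} Moving to a light child at least halves the size of the trie's subtree. Among the first $f$ queries, step 1 therefore schedules all groups at most $\min\{f,\kappa+1\}$ times. Each time costs $O(1+|Z|/\kappa)$, for a total of $O(f+|Z|)$. Steps 2 and 3 cost $O(\log\log t)$ per query.
\end{proof}

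\begin{theorem}[Sublogarithmic updates]
\label{thm:main}
Every normalized dictionary can be compiled in polynomial time into tables of $L^5t^{O(1)}$ words, with which a deterministic algorithm returns the last token after every appended symbol. Each update takes $O(1+\log t/\log w)$ worst-case time, and for every $n$ the first $n$ updates take $O(n\log\log t)$ time in total. Apart from the tables and the output, the algorithm uses $t^{O(1)}$ words.
\end{theorem}
\begin{proof}
The table size follows from $\Phi\le Lt+1$. Every entry can be computed in polynomial time by building a cover tree and tokenizing strings of length at most $4t$. If $\lambda\le\log\log t$, mask search alone gives both time bounds.

Otherwise, keep each candidate set in the forms required by both Lemma~\ref{lem:mask} and Lemma~\ref{lem:sched}. An insertion costs $O(\log\log t)$. At the start of each block, launch scheduled search as a background process with a queue of contexts. In each update, add the current context to the queue and run the process for $\lceil\lambda\rceil$ instructions, stopping early if it has answered every query. If it has answered the current query, use its answer. If not, use mask search. The process may fall behind without harm, since $Z$ does not change during the block. It is abandoned when the block ends.

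Each update costs $O(\lambda+\log\log t)=O(\lambda)$. Mask search runs only after the background process has executed $\lceil\lambda\rceil$ instructions in the same update, so we charge its cost to those instructions. By Lemma~\ref{lem:sched} and $|Z_h|\le|B_{h+1}|$, the first $f$ updates in $B_{h+2}$ cost $O((|B_{h+1}|+f)\log\log t)$. Summing over the blocks gives $O(n\log\log t)$.
\end{proof}

In particular, updates take constant worst-case time whenever $t\le w^{O(1)}$.

\paragraph{What is new.}
Lemma~\ref{lem:sides} is a moment-by-moment relative of the fact that a BPE tokenization can be checked on adjacent pairs~\cite{vieira}. Greedy parsing against a reference~\cite{zm}, the $1/3$--$2/3$ split used to balance protocol trees~\cite{kn}, and heavy paths~\cite{st} are classical. Searching a tree for the end of a valid path comes from~\cite{jg}. The new step is Lemma~\ref{lem:cand}, which turns a block of updates into searches of one fixed set, with tests that need no history. Both the packed search and the scheduling rest on it.

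\section{Lower bounds}
\label{sec:lower}

We build dictionaries in which the last symbol plays a game against the earlier text.

\paragraph{Shape.}
Let $T=2^K$. The game tree has nodes $(\ell,x)$ with $0\le\ell\le K$ and $0\le x<2^\ell$. For $\ell<K$, the move $\beta\in\{0,1\}$ leads from $(\ell,x)$ to $(\ell+1,x+\beta2^\ell)$. Thus the bits of $x$ record all moves so far. Each internal node belongs to Alice or to Bob, and a player's strategy specifies a move at each of that player's nodes.

\paragraph{Dictionary.}
Alice's strategy is written in \emph{switch} letters spread through the text. Bob's strategy is the final letter. The rules come in $K$ stages, and stage $\ell$ pairs up tokens of length $2^\ell$. Appendix~\ref{app:family} lists them and proves the following.

\begin{proposition}
\label{prop:game}
Fix $K\ge1$, the owners of the nodes, and a nonempty set $\Gamma$ of strategies for Bob. There is a normalized dictionary with $O(KT^2+T|\Gamma|)$ tokens, each of length at most $T$, in which every $\gamma\in\Gamma$ is a letter. For each strategy $\alpha$ of Alice there is a text $S_\alpha$ of length $T^2$ such that, for all $\gamma\in\Gamma$,
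\[
  |\lastt(S_\alpha\gamma)|=x+1,
\]
where $(K,x)$ is the leaf reached when $\alpha$ plays against $\gamma$.
\end{proposition}

In the \emph{cell-probe model}, memory consists of $2^w$ cells of $w$ bits, initialized by arbitrary preprocessing of the dictionary. All state between updates is kept there, and only reads and writes of cells are counted.

\begin{theorem}[Matching worst case]
\label{thm:lower}
For all sufficiently large $t$ and all $w\ge\log^6t$, there is a normalized dictionary with tokens of length at most $t$ and $\log L=O(\log^5t)$ for which the following holds. If a randomized algorithm makes at most $q$ probes per update and returns each last token with probability at least $2/3$, then $q+1=\Omega(\log t/\log w)$.
\end{theorem}

Here $\log L=o(w)$, so Theorem~\ref{thm:main} applies to these dictionaries. Over unrestricted alphabets, the worst-case update time in this range of $w$ is therefore $\Theta(1+\log t/\log w)$. At $w=\lceil\log^6t\rceil$ this is $\Theta(\log t/\log\log t)$, so our amortized bound cannot be made worst-case in general.

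Call an algorithm \emph{history-based} if an update knows the length of the text and its last $t$ symbols, and learns more about the text only by reading earlier symbols or last tokens of earlier prefixes, one at a time. The searches of~\cite{jg,vy} are of this kind.

\begin{proposition}
\label{prop:history}
Over a three-letter alphabet, there are normalized dictionaries with arbitrarily large $t$ on which every deterministic history-based algorithm makes $\Omega(\log t)$ reads in some update, regardless of its tables.
\end{proposition}

\paragraph{Why it works.}
A row of equally long tokens can be paired in two ways. Our rules let the first merge force all the others, as in the unbounded ripples observed in~\cite{bm}. At each node of the game, the owner's letter chooses that first merge. The resulting offset of the tokens identifies the next node everywhere in the text, so distant letters can take turns although every token is short. For Theorem~\ref{thm:lower}, the game is pointer chasing with pointers of $O(\log w)$ bits. It needs $\Omega(K/\log w)$ rounds of communication, and a probe can be simulated in $O(1)$ rounds (Appendix~\ref{app:probe}). For Proposition~\ref{prop:history}, an adversary answers each read while committing to at most two switches (Appendix~\ref{app:history}).

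\section{Conclusion}

Searching for the token at an anchor reduces the total time of exact incremental BPE from $O(n\log t)$ to $O(n\log\log t)$, and the worst-case update time from $O(\log t)$ to $O(1+\log t/\log w)$. The second bound is optimal for large alphabets when $w\ge\log^6t$. The results are asymptotic: the tables are far too large for production vocabularies, and we have not implemented the algorithm. We do not know whether $o(\log t)$ time is possible with linear tables, whether the worst-case bound is optimal over a fixed alphabet, or whether the total time can be reduced to $O(n)$.

\appendix

\section{Mask search: details}
\label{app:masks}

\paragraph{Representation.}
Call a digit string $\pi$ a \emph{fork} if $|M_Z(\pi)|\ge2$. We use arrays indexed by digit strings, which have $t^{O(1)}$ cells. For each fork $\pi$ we store $M_Z(\pi)$ and, for each digit $d$ in it, a \emph{sample}: the code of some candidate beginning with $\pi d$. The stored mask of a non-fork is zero. The first code inserted serves as a sample for the empty string.

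\paragraph{Walking down.}
A walk carries a sample $y$ that begins with the current prefix $\pi$. If $\pi$ is not a fork, then $M_Z(\pi)$ consists of the next digit of $y$, and the walk keeps $y$. If $\pi$ is a fork, its mask is stored, and after choosing $d$ the walk takes the sample of $\pi d$. Each step costs $O(1)$.

\paragraph{Insertion.}
To insert a code $x$ into a nonempty set, find a present code $y$ that shares a longest digit prefix $\pi$ with $x$. A walk along $x$ finds $y$ in $O(\lambda)$ time. Alternatively, keep the codes in a van Emde Boas tree. Unless $x$ is present, its predecessor or its successor can serve as $y$, and F2 gives $y$ and $\pi$ in $O(\log\log t)$ time. We use whichever method has the smaller bound.

If $x=y$, nothing changes. Otherwise, set the bits for the next digits of $x$ and $y$ in the mask of $\pi$, and store $x$ and $y$ as their samples. If $\pi$ was not a fork, its only digit was that of $y$, so its mask is now correct. Shorter prefixes of $x$ gain no digit. Longer prefixes belong to $x$ alone and are not forks.

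\section{The constructed family}
\label{app:family}

We prove Proposition~\ref{prop:game}.

\paragraph{String and indexing.}
Number the positions from the right, so that the text is $y_N\cdots y_1\gamma$ with $N=T^2$ and $\gamma$ at position $0$. Give each of Alice's nodes its own \emph{switch} among the $T-1$ positions $T,2T,\dots,(T-1)T$. A switch has two possible letters, one for each move. Every other positive position has one possible letter. No letter is used at two positions. In $S_\alpha=y_N\cdots y_1$ the switches are set according to $\alpha$.

For an internal node $(\ell,x)$, let $W_{-1}$ be the positions $0,\dots,x$. The node's \emph{tiles} are
\[
  W_j=\{x+j2^\ell+1,\dots,x+(j+1)2^\ell\},\qquad j=0,1,\dots,
\]
for as long as they fit within $1,\dots,N$. If the node is Alice's, let $W_h$ be the tile containing its switch. If it is Bob's, let $h=0$. In both cases $h\ge0$ and $W_{h+1}$ exists, because $2^{\ell+1}\le T$ and the switches lie between $T$ and $N-T$. The letters in $W_h\cup W_{h-1}$ determine the owner's move $\beta$ at this node.

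\paragraph{Rules.}
For each $j\ge-1$ such that $W_{j+1}$ exists, let $R_j$ be the rule that merges the spelling of $W_{j+1}$ with that of $W_j$. It has one version for each possible spelling. The node's rules are ranked as follows:
\begin{enumerate}
\item the versions of $R_{h-1}$ whose spelling shows $\beta\equiv h-1\pmod2$;
\item all versions of $R_h,R_{h+1},R_{h+2},\dots$, in this order;
\item the remaining versions of $R_{h-1}$, followed by all versions of $R_{h-2},\dots,R_{-1}$.
\end{enumerate}
Stage $\ell$ lists the rules of the nodes $(\ell,0),\dots,(\ell,2^\ell-1)$. The stages come in the order $\ell=0,\dots,K-1$.

\begin{lemma}[Simulation]
\label{lem:sim}
Suppose that the play reaches $(\ell,x)$, where $\ell\le K$. After $\ell$ stages, $W_{-1}$ and all tiles, defined by the formula above, are tokens. The fewer than $2^\ell$ remaining positions at the left end are covered by shorter tokens.
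\end{lemma}
\begin{proof}
This is true for $\ell=0$. Assume it for some $\ell<K$. The left operand of every rule of stage $\ell$ is a tile of its node, and a spelling determines its positions. So only rules of $(\ell,x)$ can fire.

If $\beta\equiv h-1$, then $R_{h-1}$ fires in part 1. Otherwise nothing fires in part 1, and $R_h$ fires at the start of part 2. The other rules are tried in order of increasing distance on each side of this first merge. Each one fires exactly when its inner neighbor has not taken one of its operands. Hence $R_j$ fires if and only if $j\equiv\beta\pmod2$.

For $\beta=0$, the last token is unchanged and is preceded by $W_1W_0,W_3W_2,\dots$. For $\beta=1$, it absorbs $W_0$ and is preceded by $W_2W_1,W_4W_3,\dots$. These are the last token and the tiles of $(\ell+1,x+\beta2^\ell)$. At most one old tile is left unpaired, at the left end.
\end{proof}

The case $\ell=K$ gives $|\lastt(S_\alpha\gamma)|=x+1$.

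\paragraph{Normalization and size.}
A product on the positions $a+1,\dots,a+2^{\ell+1}$, with $a\ge0$, comes only from the node $(\ell,a\bmod2^\ell)$. A product on $0,\dots,x'$ comes only from $(\ell,x'-2^\ell)$ with $\ell=\lfloor\log x'\rfloor$. So each product has one rule, and each operand is a letter or a product of an earlier stage.

Delete the rules that fire on no string. This changes no run. Every remaining product is formed in some run, and so are its operands. By F1 its spelling tokenizes to itself, so the dictionary is normalized. A token has length at most $T$ and thus contains at most one switch, and none if it contains position $0$. There are therefore $O(KN+T|\Gamma|)$ tokens.

\section{The cell-probe bound}
\label{app:probe}

We prove Theorem~\ref{thm:lower}. The passage from probes to messages is standard~\cite{mnsw}. The analysis of pointer chasing follows Nisan and Wigderson~\cite{nw} and Yehudayoff~\cite{yeh}. We give it in full because our two players have different parameters.

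\paragraph{The game.}
Let $K=\lfloor\log t\rfloor$. Let $D$ and $E$ be the least powers of two with $D\ge w^2$ and $E\ge c_0K^4$, for a constant $c_0$ chosen below. Put $k=\lfloor K/\log(DE)\rfloor$. Since $\log(DE)=O(\log w)$, it suffices to show $q=\Omega(k)$ when $k\ge2$. For smaller $k$ the theorem is trivial.

Write $[R]=\{0,\dots,R-1\}$. Alice holds functions $f_1,\dots,f_k:[D]\to[E]$, and Bob holds $g_1,\dots,g_k:[E]\to[D]$. They define the pointers
\[
  b_0=0,\qquad a_i=f_i(b_{i-1}),\qquad b_i=g_i(a_i).
\]
Divide the levels of the game tree into $k$ phases. In phase $i$, Alice owns $\log E$ levels and plays the bits of $a_i$, and then Bob owns $\log D$ levels and plays the bits of $b_i$. Alice plays $0$ on any remaining levels. These are strategies, because a node records all earlier moves.

Apply Proposition~\ref{prop:game} with one letter for each tuple $(g_1,\dots,g_k)$. Then $\log|\Gamma|=kE\log D\le EK=O(K^5)$, so $\log L=O(K^5)$. The length of the final last token determines $a_k$.

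\paragraph{From probes to messages.}
Choose all function values independently and uniformly. By averaging, fix the algorithm's random bits so that its last answer is correct with probability at least $2/3$. Both players know the dictionary, and hence the initial memory.

A set of $m$ one-word keys with one-word values can be stored in $O(m+1)$ words so that a lookup reads at most $c_1$ words, for an absolute constant $c_1\ge1$~\cite{fks}. Suppose for a contradiction that $c_1q\le k-1$. Alice runs the algorithm on $S_\alpha$ and stores the at most $T^2q$ modified cells in such a table. Bob simulates the last update. He keeps his own writes, looks up other cells in Alice's table, and uses the initial memory for cells that are absent from it.

After padding, this is a protocol with $k-1$ rounds. In each round Bob sends an address of $O(K)$ bits and Alice replies with $O(w)$ bits, all of fixed length. Bob then sends a $k$-th message with his guess for $a_k$. Let Alice also include $a_i$ in her $i$-th reply, and let Bob include $b_i$ in his next message. In total Alice sends $\Delta_A=O(Kw)$ bits and Bob sends $\Delta_B=O(K^2)$ bits. The constants do not depend on $c_0$, since $\log D,\log E\le K$.

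\paragraph{The next pointer stays almost uniform.}
Write the pointers $a_1,b_1,\dots,a_k$ as $p_1,\dots,p_{2k-1}$, and let $\Pi_j$ be the first $j$ messages. Message $j$ contains $p_{j-1}$ for $j\ge2$. Let $\varepsilon_j$ be the expected total variation distance between the law of $p_j$ given $\Pi_j$ and the uniform law. Bob's first message is independent of $a_1$, so $\varepsilon_1=0$.

For $j\ge2$ we have $p_j=\varphi(p_{j-1})$, where $\varphi$ is a function held by the receiver of message $j$. Let $R$ be the size of its domain, and let $\Delta$ be the total number of bits that its holder sends. The inputs consistent with a transcript form a rectangle, so the players' inputs remain independent given $\Pi_{j-1}$. Message $j$ therefore does not change the conditional law of $\varphi$. Let $d(x)\in[0,1]$ be the distance from uniform of $\varphi(x)$ given $\Pi_{j-1}$. Then
\[
  \varepsilon_j=\mathbb E\,d(p_{j-1})
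  \le\varepsilon_{j-1}+\mathbb E\,\frac1R\sum_xd(x).
\]
Pinsker's and Jensen's inequalities, followed by the independence of the values $\varphi(x)$, give
\[
  \mathbb E\,\frac1R\sum_xd(x)
  \le\Bigl(\frac1R\sum_xI(\varphi(x);\Pi_{j-1})\Bigr)^{1/2}
  \le\Bigl(\frac{I(\varphi;\Pi_{j-1})}{R}\Bigr)^{1/2}
  \le\sqrt{\Delta/R}.
\]
The last step is the chain rule for mutual information. Given the preceding transcript, a message of the other player says nothing about $\varphi$, and a message of its holder contributes at most its length. Summing over $j$,
\[
  \varepsilon_{2k-1}\le K\sqrt{\Delta_A/D}+K\sqrt{\Delta_B/E}
  =O\bigl(\sqrt{K^3/w}\bigr)+O\bigl(1/\sqrt{c_0}\bigr).
\]
This is at most $1/4$ when $c_0$ and $t$ are large enough. Bob's guess is determined by $\Pi_{2k-1}$, so it is correct with probability at most $1/E+1/4<2/3$. This contradiction shows that $q>(k-1)/c_1$.

\section{History reads over a fixed alphabet}
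\label{app:history}

We prove Proposition~\ref{prop:history}. Use the dictionary of Appendix~\ref{app:family} with all nodes owned by Alice and a single letter $\gamma$. Its longest token has length $T$. The last $T$ letters of $S_\alpha\gamma$ contain no switch.

\paragraph{What a read reveals.}
Consider an earlier prefix $y_N\cdots y_{a+1}$, where $a\ge0$. As long as its last token has length $2^\ell$ after $\ell$ stages, the induction of Lemma~\ref{lem:sim} shows that it is cut into the tiles $W_j,W_{j+1},\dots$ of the node $(\ell,a\bmod2^\ell)$, where $j=\lfloor a/2^\ell\rfloor$, and shorter tokens at the left end. The last token then grows in stage $\ell$ exactly when $R_j$ fires. There are two cases.
\begin{itemize}
\item If $h\le j$, the tiles are paired from the right end. The rule $R_j$ fires whenever it exists, whatever the switches are.
\item If $h>j$, the rule $R_j$ fires exactly when the node's move satisfies $\beta\equiv j\pmod2$.
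\end{itemize}
A last token that fails to grow in stage $\ell$ is final, since all later operands are longer or contain $\gamma$. Its length is thus found by inspecting a fixed list of switches in order, until one of them has the value that stops the growth.

\paragraph{The adversary.}
Start with all switches unset. To answer a history read, go through its list, and if an unset switch is reached, give it the stopping value. This fixes the token's length. Then set the at most one switch inside the token, if it is still unset, to fix the spelling. A read of a single symbol sets at most one switch.

After fewer than $K/2$ reads, fewer than $K$ switches are set. Following the play from the root therefore reaches an unset switch. Its two values lead to different leaves, and so to different last tokens of $S_\alpha\gamma$. At least $K/2$ reads are needed.

\paragraph{Three letters.}
We encode letters by delimited codewords, as Verma and Ying~\cite{vy} do. Replace each letter by $\#$ followed by a distinct string of $g=O(K)$ bits. Ahead of all other rules, add $(\#v,b)\to\#vb$ for every prefix $\#vb$ of a codeword, where $b$ is a bit, in order of increasing length. These rules assemble each codeword. They never cross into the next one, since no right operand begins with $\#$. The original rules then act on whole codewords as they did on letters, and the dictionary stays normalized.

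A prefix that ends inside a codeword has that partial codeword as its last token, which reveals at most one switch. The maximum token length is $t=(g+1)T$, and the last $t$ symbols still contain no switch. The adversary therefore still forces $K/2=\Omega(\log t)$ reads.

\end{document}
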